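# An Arithmetic Scaling Law for Identifiability in Blind Circular Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind circular deconvolution asks for two signals of length $n$ from the $n$ samples of their circular convolution. Existing identifiability guarantees first reduce the number of unknowns by a subspace or sparsity constraint. We show that a finite alphabet makes this reduction unnecessary, and we determine the scaling law of the failure probability. Let both signals have independent, identically distributed entries from any finite complex alphabet, on a periodic grid of any fixed dimension with $n$ points. The probability that their convolution fails to determine them, up to shifts, exchange and symmetries of the alphabet, is $\exp(-\Theta(\Lambda(n)))$, where

$$\Lambda(n)=\min_{ab=n}\Big\{a\log 2+\frac b2\log(ea)\Big\}.$$

The exponent therefore depends on the divisors of $n$. It has order $n$ for primes and order $\sqrt{n\log n}$ for powers of two. For Bernoulli inputs and powers of two, it equals $(1+o(1))\Lambda(n)$. The proof lifts the problem to number fields and uses the reverse Minkowski theorem to confine all competing solutions to a subexponential list.

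## I. Introduction

We study identifiability for circular convolution with digital inputs. Given a finite alphabet $\mathcal A\subset\mathbb C$, a periodic grid $G$ with $n$ points, and an observation $z$, the problem is

$$\text{find }(x,y)\quad\text{subject to}\quad x*y=z,\qquad x,y\in\mathcal A^G. \tag{P}$$

There are $n$ equations in $2n$ unknowns. Without the alphabet constraint, any invertible filter could be moved from one input to the other. Any uniqueness must therefore come from discreteness.

Discreteness does not remove every ambiguity. For $n=6$ and $x=(1,1,1,-1,-1,-1)$, the signals

$$y=(1,1,1,1,1,-1)\qquad\text{and}\qquad y'=(-1,1,1,-1,1,-1)$$

both give $z=(-2,-2,2,2,2,-2)$. No shift, sign change or exchange relates $(x,y)$ to $(x,y')$.

Choudhary and Mitra [1] asked how the probability of such ambiguities in a bilinear inverse problem scales with the dimension. For Bernoulli inputs they proved exponential decay under two hypotheses on the lifted map: its restricted rank one null space is trivial, and its restricted rank two null space has small metric entropy. Circular convolution already violates the first hypothesis. We answer their question for this map.

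### A. Contributions

1. For every finite alphabet, every fixed dimension and all large $n$, the failure probability of (P) lies between $e^{-K\Lambda(n)}$ and $e^{-c\Lambda(n)}$ (Theorem 3). In particular, almost every pair is identifiable. Exponential decay in $n$ holds exactly when $n$ is a bounded multiple of a prime.
2. For Bernoulli inputs and $n$ a power of two, we find the leading constant in the exponent (Theorem 4).
3. We prove a deterministic list theorem (Theorem 1), which replaces the null space hypotheses. Knowledge of one input restricts the competing solutions to $e^{o(n)}$ patterns, whatever the other input is.

### B. Related Work

Ahmed, Recht and Romberg [2] proved recovery for circular convolution under subspace constraints. Li, Lee and Bresler [3] and Kech and Krahmer [4] obtained essentially optimal identifiability conditions for generic subspaces and dictionaries. These results need at least about as many samples as unknown coefficients. Finite alphabets are known to give identifiability in source separation and low-rank factorization [5], [6], again in overdetermined settings.

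For *linear* convolution, identifiability follows from irreducibility of the input polynomials. Irreducibility with high probability was proved by Breuillard and Varjú under the Riemann hypothesis for Dedekind zeta functions [7]. It was proved unconditionally for large intervals of coefficients by Bary-Soroker, Koukoulopoulos and Kozma [8], and for $\{0,1\}$ coefficients by Kogler [9]. Circular convolution folds the $2n-1$ outputs into $n$. The resulting ring has zero divisors and, in general, infinitely many units, so irreducibility no longer gives uniqueness. We know of no earlier result showing that (P) is identifiable with high probability.

Describing ambiguities through common factors is classical in phase retrieval [10]. It is also used in [9], and in cyclotomic rings by Elser [11].

Our main external tools are the reverse Minkowski theorem of Regev and Stephens-Davidowitz [12], the canonical filtration of a lattice [13], and Meshulam's uncertainty inequality [14], which extends that of Tao [15]. Lemma 4 adapts the Fourier and Hölder argument of Halász [16] and of Ferber, Jain and Zhao [17]. Lemma 6 is a large deviation form of a principle of blind equalization: only scaled delays preserve an i.i.d. non-Gaussian signal [18]. It is related to [19] and [20].

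### C. Organization, Reading Guide and Notation

Section II gives the model and Section III states the results. Sections IV and V interpret them, and Section VI concludes. The proofs are in the appendices. Theorems 3 and 4 can be read directly after Section II-B.

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The all-one signal is $\mathbf 1$, and the unit impulse at $g$ is $\delta_g$. The letters $K,c$ denote positive constants that depend only on the input law and the grid dimension, unless stated otherwise. They may change from line to line. Asymptotic notation refers to $n\to\infty$ and is uniform over grids and signals. We assume throughout that $n$ is large in terms of all fixed parameters.

## II. System Model

### A. Circular Convolution with Finite Alphabet Inputs

Fix $D\ge1$. Let $G$ be a product of at most $D$ cyclic groups, with $|G|=n$. For a character $\chi$ of $G$, put

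$$(x*y)(g)=\sum_{g'}x(g')y(g-g'),\qquad \hat x(\chi)=\sum_g x(g)\chi(g).$$

Fix a probability law $\mu$ whose support is a finite set $\mathcal A\subset\mathbb C$ with $|\mathcal A|\ge2$, and let $\xi\sim\mu$. In the random model, the $2n$ entries of $x$ and $y$ are independent copies of $\xi$.

### B. Identifiability Definition

Let $\bar a$ be the centroid of $\mathcal A$. Let $\Gamma$ be the set of $\gamma\in\mathbb C$ with $\gamma(\mathcal A-\bar a)=\mathcal A-\bar a$. It is a finite group of roots of unity. For $\gamma\in\Gamma$ and $g\in G$, the map

$$T_{\gamma,g}x=\bar a\mathbf 1+\gamma\,\delta_g*(x-\bar a\mathbf 1)$$

permutes $\mathcal A^G$. It multiplies $\hat x(\chi)$ by $\gamma\chi(g)$ for every $\chi\neq1$.

The maps $(x,y)\mapsto(T_{\gamma,g}x,T_{\gamma,g}^{-1}y)$ and the exchange $(x,y)\mapsto(y,x)$ generate a group $\mathcal T$ of order $2n|\Gamma|$.

**Definition 1.** A pair $(x,y)$ is *identifiable* if every $(x',y')\in\mathcal A^G\times\mathcal A^G$ with $x'*y'=x*y$ lies in its $\mathcal T$-orbit. The probability that a random pair is not identifiable is denoted by $P(G)$.

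**Remark 1.** If $\bar a=0$, as for Bernoulli, PSK and QAM signals, then $\mathcal T$ preserves $x*y$. In general it preserves $x*y$ up to a constant signal. The alphabet symmetries must still be allowed in that case. For example, complementing two $\{0,1\}$ signals preserves their convolution whenever their weights add up to $n$.

### C. Lifting to Number Fields

**Lemma 1.** In proving upper bounds on $P(G)$, one may assume that $\mathcal A$ consists of algebraic integers.

*Proof:* Appendix A.

We make this assumption everywhere except in Theorem 3, Corollary 1 and Appendix J. Let $F=\mathbb Q(\mathcal A)$ have degree $k$ and ring of integers $\mathcal O$. A fixed $\mathbb Z$-basis $\omega_1,\dots,\omega_k$ of $\mathcal O$ identifies $\mathcal O^G$ with the lattice $\mathbb Z^{kn}$.

A *class* is an orbit of characters under $\mathrm{Gal}(\bar F/F)$. For each class $C$, choose $\chi_C\in C$ and let $d$ be its order. Put

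$$F_C=F(e^{2\pi i/d}),\qquad f=[F_C:\mathbb Q]=k|C|,\qquad x_C=\hat x(\chi_C).$$

Let $\mathcal O_C$ be the ring of integers of $F_C$, and let $N$ denote the absolute norm. Set $\beta=1/(2D+2)$, and call $C$ *large* if $d\ge n^\beta$. We use four facts.

**(F1)** The map $x\mapsto(x_C)_C$ is a ring isomorphism from $F^G$ to $\prod_CF_C$, and $x_C$ determines $\hat x$ on $C$. The shift-invariant $F$-subspaces of $F^G$ are the spaces $V_S=\{x:\operatorname{supp}\hat x\subseteq S\}$, where $S$ is a union of classes. By Fourier inversion, the image of $\mathcal O^G$ lies between $n\prod_C\mathcal O_C$ and $\prod_C\mathcal O_C$.

**(F2)** Apply Parseval's identity to the $k$ conjugates of $x\in\mathcal A^G$. This gives

$$\sum_{\sigma:F_C\to\mathbb C}|\sigma x_C|^2\le fB^2,\qquad B=Kn/\sqrt f .$$

In particular, $N(x_C)\le B^f\le n^{2f}$.

**(F3)** At most $d^D$ characters have order $d$. Hence at most $\sqrt n$ characters lie outside the large classes. A large class has $f\ge\varphi(d)=d^{1-o(1)}$. Thus there are $o(n)$ classes and $e^{o(n)}$ unions of classes.

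**(F4)** For a large class, the discriminant $\Delta_C$ of $F_C$ satisfies $|\Delta_C|^{1/f}\ge fn^{-o(1)}$. Indeed, this root discriminant is at least that of the $d$th cyclotomic field, which is $d\prod_{p\mid d}p^{-1/(p-1)}=d^{1-o(1)}$, and $f\le kd$.

## III. Identifiability Results

### A. A Deterministic List of Competing Solutions

The first lemma counts short vectors in a lattice with symmetry. A sublattice of $L$ is *primitive* if it is the intersection of $L$ with a subspace.

**Lemma 2.** Let $L$ be a Euclidean lattice of rank $\ell$ that is also an $\mathcal O[G]$-module. Suppose that $G$ acts by isometries and that each $\omega_j$ acts with norm at most $K_0$. For every $\lambda>0$, there is a primitive submodule $L_0$ such that:

1. $\det L_0\le(K_0\lambda)^{\operatorname{rank}L_0}$;
2. for every $R$, the vectors of $L$ of norm at most $R$ lie in at most $2\exp\big(K\log^2(2\ell)\,R^2/\lambda^2\big)$ cosets of $L_0$.

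*Proof:* Appendix B.

For nonzero $\alpha\in\mathcal O_C$, an *$\alpha$-ideal* is a nonzero ideal of $\mathcal O_C$ all of whose prime factors divide $\alpha$.

**Lemma 3.** Let $C$ be large, let $0<N(\alpha)\le n^{2f}$, and let $0<t\le2$. The following hold uniformly in $C,\alpha,t$.

1. At most $\exp(Kf\sqrt t+o(f))$ $\alpha$-ideals have norm less than $n^{tf}$.
2. There is a family of at most $\exp(Kf\sqrt t+o(f))$ ideals, each of norm at least $n^{tf}$, such that every $\alpha$-ideal of norm at least $n^{tf}$ is divisible by a member of the family.

*Proof:* Appendix C.

**Definition 2.** Put $\epsilon_0=\beta/10$. An element $\alpha\in\mathcal O_C$ is *degenerate* if $\alpha=0$, or if the largest ideal divisor of $\alpha$ coprime to $n$ has norm less than $n^{\epsilon_0f}$. Let $U(x)$ be the union of the large classes on which $x_C$ is not degenerate.

**Theorem 1.** For each $x\in\mathcal A^G$, there is a list $\mathcal L(x)$ of $e^{o(n)}$ quadruples $(S_1,S_2,u_1,u_2)$ with the following properties.

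1. The sets $S_1,S_2$ are disjoint unions of classes in $U(x)$, and they cover all but $o(n)$ characters of $U(x)$. The signals $u_1,u_2$ lie in $\mathcal A^G$.
2. Whenever $y,x',y'\in\mathcal A^G$ satisfy $x'*y'=x*y$, some member of $\mathcal L(x)$ satisfies

$$\hat x'=\hat u_1\ \text{ on }S_1,\qquad \hat y'=\hat u_2\ \text{ on }S_2 .$$

*Proof:* Appendix D.

The list does not depend on $y$, so a union bound over it can use all the randomness of $y$.

### B. Three Estimates for Random Signals

Let $\vartheta$ be uniform on the torus $\mathrm{Hom}(\mathcal O,\mathbb R/\mathbb Z)$. Define

$$\phi(\vartheta)=\mathbb E_\xi\, e^{2\pi i\vartheta(\xi)},\qquad J(t)=\mathbb E_\vartheta|\phi(\vartheta)|^t .$$

**Lemma 4.** We have $J(1)<1$ and $J(t)\le K/\sqrt t$. Let $v,w\in\mathcal O^G$, and let $r=|\operatorname{supp}\hat v\cup\operatorname{supp}\hat w|\ge1$. Conditionally on the values of any $s$ specified entries of $(x,y)$, every $z$ satisfies

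$$\Pr(v*x+w*y=z)\le J(n/r)^{\,r(1-s/n)}. \tag{1}$$

In particular, $\hat x$ takes prescribed values on a union of classes of size $r$ with probability at most $J(n/r)^r\le J(1)^r$.

*Proof:* Appendix E.

**Lemma 5.** For every $\theta>0$, there is $c(\theta)>0$ such that $\Pr\big(|U(x)|<(1-\theta)n\big)\le e^{-c(\theta)n}$.

*Proof:* Appendix F.

Let $\mathcal M=\{0\}\cup\{\gamma\delta_g:\gamma\in\Gamma,\ g\in G\}$. A fixed filter that differs from each member of $\mathcal M$ on many frequencies rarely preserves the alphabet.

**Lemma 6.** For every $\delta>0$, there is $\theta>0$ with the following property. Let $S_0$ be a union of classes with $|S_0|\le\theta n$, let $h\in F^G$, and let $u\in\mathbb C^G$. Suppose that, for every $m\in\mathcal M$, we have $\hat h\ne\hat m$ on at least $\delta n$ characters outside $S_0$. Then

$$\Pr\big(\exists\,y'\in\mathcal A^G:\ \hat y'=\hat h\hat y+\hat u\ \text{ outside }S_0\big)\le e^{-\theta n}.$$

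*Proof:* Appendix G.

### C. Random Instance Identifiability

The preceding results identify the inputs on almost all frequencies, with exponentially small failure probability for every $n$.

**Theorem 2.** For every $\delta>0$, the following holds with probability at least $1-e^{-c(\delta)n}$. Every $(x',y')\in\mathcal A^G\times\mathcal A^G$ with $x'*y'=x*y$ has in its $\mathcal T$-orbit a pair $(x+w,y+v)$ with

$$|\operatorname{supp}\hat w\cup\operatorname{supp}\hat v|\le\delta n. \tag{2}$$

*Proof:* Appendix H.

The remaining ambiguities depend on the divisors of $n$. Define

$$\Phi(s,r)=s\log2+\frac r2\log\frac{en}{r},\qquad\text{so that}\qquad\Lambda(n)=\min_{ab=n}\Phi(a,b),$$

where $a,b$ are positive integers. Note that $\sqrt n\le\Lambda(n)\le n$. Put

$$q=\max_{t\neq0}\Pr(\xi+t\in\mathcal A),\qquad\kappa=\min\{1,\log_2(1/q)\}.$$

No nonzero translation preserves a finite set, so $q<1$ and $\kappa>0$.

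**Proposition 1.** For every $\epsilon>0$, there is $\delta>0$ such that the following event has probability at most $e^{-(\kappa-\epsilon)\Lambda(n)}$: some $(w,v)\ne(0,0)$ satisfies (2), both $x+w$ and $y+v$ lie in $\mathcal A^G$, and $(x+w)*(y+v)-x*y$ is a constant signal.

*Proof:* Appendix I.

**Theorem 3 (Scaling law).** Let $\mu$ be any finitely supported law on $\mathbb C$ that is not a point mass, and let $D\ge1$. There are $c,K,n_0>0$ such that every product $G$ of at most $D$ cyclic groups, of order $n\ge n_0$, satisfies

$$e^{-K\Lambda(n)}\le P(G)\le e^{-c\Lambda(n)} .$$

**Theorem 4 (Exact exponent).** Let $\mu$ be uniform on $\{-1,1\}$, and fix $D$. As $n\to\infty$ through powers of two,

$$P(G)=\exp\big(-(1+o(1))\Lambda(n)\big).$$

**Corollary 1.** If $\bar a=0$, then

$$\big|\{x*y:x,y\in\mathcal A^G\}\big|=(1+o(1))\,\frac{|\mathcal A|^{2n}}{2n|\Gamma|}.$$

*Proofs:* Appendix J.

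## IV. Discussion

### A. Why a List Is Needed

A Bernoulli signal $x$ has $2^n$ competitors $x'$. For each of them, the equation $x'*y'=x*y$ has a solution $y'$ with probability at least $2^{-n}$, because $y$ may equal $x'$. A plain union bound over competitors therefore cannot give anything below one.

Theorem 1 avoids this obstacle. On each class, $x_C$ divides $x'_Cy'_C$, so one of the two competing factors lies in a large ideal divisor of $x_C$. This puts the competitor in a lattice of large determinant.

A large determinant alone does not limit the number of short vectors, since the lattice may have a dense sublattice. By the reverse Minkowski theorem, this is the only obstruction. Shift invariance forces the dense sublattice to occupy whole classes, where its determinant can be bounded from below.

### B. The Source of the Ambiguities

Let $H$ be a subgroup of even order $a$ and index $b$. A Bernoulli signal $x$ sums to zero on every coset of $H$ with probability about $(\pi a/2)^{-b/2}$. The signal $y$ equals $1$ on $H$ with probability $2^{-a}$. When both events occur, negating $y$ on $H$ leaves the observation unchanged. This is the mechanism of the example in Section I. By Theorem 4, no other mechanism has a smaller exponent, to leading order, when $n$ is a power of two.

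### C. Scope

The results concern exact observations and give no efficient recovery algorithm. The constants and the threshold $n_0$ are not explicit. They depend on $D$, so groups of unbounded rank, such as $(\mathbb Z/2\mathbb Z)^j$, are not covered.

## V. The Scaling Law for Particular Lengths

Evaluating $\Lambda(n)$ gives the following orders, where $p\le p'$ are primes.

| Number of samples $n$ | Order of $-\log P(G)$ |
|---|---|
| $p$ | $n$ |
| $pp'$ | $p'+p\log p'$ |
| $p^2$, including $p\times p$ images | $\sqrt n\,\log n$ |
| $p^3$ | $n^{2/3}$ |
| $2^j$ | $\sqrt{n\log n}$ |

The last order is the smallest possible. For powers of two, the ratio $\Lambda(n)/\sqrt{(\log 2)\,n\log n}$ lies between $1-o(1)$ and $3/\sqrt8+o(1)$.

The exponent has order $n$ exactly when $n$ has no factorization into two large factors. Equivalently, $n$ is a bounded multiple of a prime.

## VI. Conclusions

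Two random finite alphabet signals are determined by their circular convolution, up to trivial symmetries, although there are only half as many samples as unknowns. The failure probability obeys one law for all alphabets and fixed dimensions, and that law depends on the factorization of the block length. The leading constant for general lengths, stability under noise, and efficient recovery remain open.

## References

[1] S. Choudhary and U. Mitra, "Identifiability scaling laws in bilinear inverse problems," arXiv:1402.2637.

[2] A. Ahmed, B. Recht and J. Romberg, "Blind deconvolution using convex programming," *IEEE Trans. Inf. Theory* 60, 2014.

[3] Y. Li, K. Lee and Y. Bresler, "Identifiability and stability in blind deconvolution under minimal assumptions," arXiv:1507.01308.

[4] M. Kech and F. Krahmer, "Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems," arXiv:1603.07316.

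[5] M. Behr and A. Munk, "Identifiability for blind source separation of multiple finite alphabet linear mixtures," arXiv:1505.05272.

[6] R. Kueng and J. A. Tropp, "Binary component decomposition Part II: The asymmetric case," arXiv:1907.13602.

[7] E. Breuillard and P. P. Varjú, "Irreducibility of random polynomials of large degree," *Acta Math.* 223, 2019.

[8] L. Bary-Soroker, D. Koukoulopoulos and G. Kozma, "Irreducibility of random polynomials: general measures," *Invent. Math.* 233, 2023.

[9] C. Kogler, "The Odlyzko–Poonen conjecture on irreducibility of random polynomials," arXiv:2609.26771.

[10] J. Rosenblatt and P. D. Seymour, "The structure of homometric sets," *SIAM J. Algebraic Discrete Methods* 3, 1982.

[11] V. Elser, "The complexity of bit retrieval," *IEEE Trans. Inf. Theory* 64, 2018.

[12] O. Regev and N. Stephens-Davidowitz, "A reverse Minkowski theorem," *Ann. of Math.* 199, 2024.

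[13] D. R. Grayson, "Reduction theory using semistability," *Comment. Math. Helv.* 59, 1984; U. Stuhler, "Eine Bemerkung zur Reduktionstheorie quadratischer Formen," *Arch. Math.* 27, 1976.

[14] R. Meshulam, "An uncertainty inequality for finite abelian groups," *European J. Combin.* 27, 2006.

[15] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.* 12, 2005.

[16] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.* 8, 1977.

[17] A. Ferber, V. Jain and Y. Zhao, "On the number of Hadamard matrices via anti-concentration," *Combin. Probab. Comput.* 31, 2022.

[18] A. Benveniste, M. Goursat and G. Ruget, "Robust identification of a nonminimum phase system: Blind adjustment of a linear equalizer in data communications," *IEEE Trans. Autom. Control* 25, 1980.

[19] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.* 29, 2002.

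[20] S. Aaronson and H. Nguyen, "Near invariance of the hypercube," *Israel J. Math.* 212, 2016.

[21] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

## Appendix A: Proof of Lemma 1

A permutation $\rho$ of $\mathcal A$ comes from an affine map exactly when

$$(\rho a-\rho b)(a'-b')-(\rho a'-\rho b')(a-b)=0\qquad\text{for all }a,b,a',b'\in\mathcal A .$$

Let $\Pi$ be the product of all nonzero expressions of this form, over all $\rho$, and of all nonzero differences of letters. The algebra $\mathbb Q[\mathcal A,\Pi^{-1}]$ is finitely generated. By the Nullstellensatz, it has a homomorphism $\pi$ into $\overline{\mathbb Q}$.

The map $\pi$ is injective on $\mathcal A$, and the same permutations are affine for $\mathcal A$ and for $\pi(\mathcal A)$. Hence the $\mathcal T$-orbits correspond. Since $\pi$ preserves equality of convolutions, it sends unidentifiable pairs to unidentifiable pairs. Multiplying $\pi(\mathcal A)$ by a suitable positive integer makes its elements integral. ∎

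## Appendix B: Proof of Lemma 2

The reverse Minkowski theorem [12] states the following. If every sublattice of a lattice $L'\subset\mathbb R^\ell$ has determinant at least one, then

$$\sum_{v\in L'}\exp\big(-100\pi(\log\ell+2)^2\|v\|^2\big)\le\frac32 . \tag{3}$$

We also use the standard inequality $\det(M\cap M')\det(M+M')\le\det M\det M'$ for sublattices [12], [13], with $\det\{0\}=1$.

Minimize $\det(M)/\lambda^{\operatorname{rank}M}$ over the sublattices $M$ of $L$. The minimum is attained, because only finitely many sublattices have bounded determinant. Every minimizer is primitive. By the inequality above, the sum of two minimizers is a minimizer. So there is a unique largest minimizer $L_1$, and it is $G$-invariant.

Identify $L/L_1$ with the projection of $L$ orthogonal to $L_1$. By minimality, each sublattice $M$ of this quotient has $\det M\ge\lambda^{\operatorname{rank}M}$. Applying (3) to $\lambda^{-1}(L/L_1)$ proves assertion 2 for $L_1$, and hence for every sublattice containing $L_1$.

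It remains to enlarge $L_1$ to a module. Let $A$ be a linear map of norm at most $K_0$ such that $AL_1$ is a lattice. The map $A$ factors through $L_1/(L_1\cap\ker A)$, so minimality gives

$$\det(AL_1)\le K_0^{\operatorname{rank}AL_1}\frac{\det L_1}{\det(L_1\cap\ker A)}\le(K_0\lambda)^{\operatorname{rank}AL_1}.$$

Put $M_0=\{0\}$ and $M_j=M_{j-1}+\omega_jL_1$. Let $A_j$ be multiplication by $\omega_j$ followed by projection orthogonal to $M_{j-1}$. Then $\det M_j\le\det M_{j-1}\det(A_jL_1)$, and the ranks add. Thus $\det M_k\le(K_0\lambda)^{\operatorname{rank}M_k}$.

The lattice $M_k$ is an $\mathcal O[G]$-module containing $L_1$. Take $L_0=L\cap\operatorname{span}M_k$. ∎

## Appendix C: Proof of Lemma 3

We first show that at most $k\sqrt d$ prime ideals of $\mathcal O_C$ have norm below $\sqrt d$. Consider a prime of the $d$th cyclotomic field above $p$, and write $d=p^jd'$ with $p\nmid d'$. Its residue field has an element of order $d'$, so its norm exceeds $d'$. A norm below $\sqrt d$ therefore forces $p^j>\sqrt d$. This holds for at most one $p$, and that $p$ has at most $\varphi(d')<\sqrt d$ primes above it. Each of these has at most $k$ primes of $\mathcal O_C$ above it, which proves the claim.

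In an ideal of norm below $n^{tf}$, the exponents of these small primes can be chosen in at most $(1+2f\log_2n)^{k\sqrt d}=e^{o(f)}$ ways.

All other primes have norm at least $n^{\beta/2}$. At most $N_1=\lfloor4f/\beta\rfloor$ of them divide $\alpha$. An ideal of norm below $n^{tf}$ contains at most $N_2=\lfloor2tf/\beta\rfloor$ of them as factors, counted with multiplicity. The number of choices is at most

$$\binom{N_1+N_2}{N_2}=\sum_j\binom{N_1}{j}\binom{N_2}{j}\le\sum_j\frac{(N_1N_2)^j}{(j!)^2}\le e^{2\sqrt{N_1N_2}}. \tag{4}$$

This proves assertion 1.

For assertion 2, take all products $\mathfrak a\mathfrak p$ of norm at least $n^{tf}$, where $\mathfrak a$ is counted in assertion 1 and $\mathfrak p$ is a prime dividing $\alpha$. There are at most $2f\log_2n$ such primes. Multiplying the prime factors of a given $\alpha$-ideal one at a time, until the norm first reaches $n^{tf}$, produces a divisor in this family. ∎

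## Appendix D: Proof of Theorem 1

Put $t=(\log n)^{-1/2}$, and suppose that $x'*y'=x*y$.

For a class $C\subseteq U(x)$, let $\mathfrak v$ be the largest ideal divisor of $x_C$ coprime to $n$. It divides $x'_Cy'_C$, so $\mathfrak v=\mathfrak v'\mathfrak v''$ with $x'_C\in\mathfrak v'$ and $y'_C\in\mathfrak v''$. One of these factors has norm at least $n^{\epsilon_0f/2}\ge n^{tf}$. That factor is divisible by a member $\mathfrak a_C$ of the family in Lemma 3, applied with $\alpha=x_C$.

We obtain a partition $U(x)=U_1\cup U_2$ into unions of classes, and ideals $\mathfrak a_C$ coprime to $n$, such that

$$N\mathfrak a_C\ge n^{tf},\qquad x'_C\in\mathfrak a_C\ \ (C\subseteq U_1),\qquad y'_C\in\mathfrak a_C\ \ (C\subseteq U_2).$$

The degrees $f$ add up to at most $kn$, and $t\to0$. So for a given $x$ there are $e^{o(n)}$ choices of these data. Fix one choice, and consider

$$L=\{w\in\mathcal O^G:\ w_C\in\mathfrak a_C\text{ for all }C\subseteq U_1\}\subseteq\mathbb Z^{kn}.$$

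Apply Lemma 2 with $\lambda=\log^2n$. By (F1), $L_0=L\cap V_S$ for some union of classes $S$. Signals in $\mathcal A^G$ have norm at most $K\sqrt n$ in $\mathbb Z^{kn}$. Hence $L\cap\mathcal A^G$ meets at most $\exp(Kn/\log^2n)$ cosets of $L_0$. Choose a representative $u_1\in\mathcal A^G$ for each of them. For one representative, $\hat x'=\hat u_1$ outside $S$.

We now show that $S\cap U_1$ is small. By (F1), the lattice $\mathcal O^G\cap V_S$ contains $n\prod_{C\subseteq S}\mathcal O_C$. Since each $\mathfrak a_C$ is coprime to $n$, this lattice maps onto $\prod_{C\subseteq S\cap U_1}\mathcal O_C/\mathfrak a_C$. The kernel is $L_0$. Every sublattice of $\mathbb Z^{kn}$ has determinant at least one, so

$$n^{tk|S\cap U_1|}\le\prod_{C\subseteq S\cap U_1}N\mathfrak a_C\le\det L_0\le(K\log^2n)^{kn}.$$

It follows that $|S\cap U_1|\le Kn\log\log n/\sqrt{\log n}=o(n)$.

Put $S_1=U_1\setminus S$. The same construction for $U_2$ and $y'$ gives $S_2$ and $u_2$. Taking all choices of data and representatives gives the list. ∎

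## Appendix E: Proof of Lemma 4

For distinct letters $\xi_0,\xi_1$, we have $|\phi(\vartheta)|^2\le1-c\sin^2(\pi\vartheta(\xi_0-\xi_1))$. The value $\vartheta(\xi_0-\xi_1)$ is uniform on $\mathbb R/\mathbb Z$. This gives both bounds on $J$.

Write $v*x+w*y=\sum_i\xi_ib_i$, where $i\in\{1,2\}\times G$, the $\xi_i$ are the entries of $(x,y)$, and the columns $b_i$ are the shifts of $v$ and $w$. By (F1), the columns span an $F$-space of dimension $r$. Let $\mathcal B$ index a basis. Each translate $\mathcal B+g$ also indexes a basis, and each index lies in at most $r$ of these $n$ translates.

Let $\Theta$ be uniform on $\mathrm{Hom}(\mathcal O^G,\mathbb R/\mathbb Z)$, and define $\vartheta_i(\alpha)=\Theta(\alpha b_i)$. For linearly independent columns, the $\vartheta_i$ are independent and uniform. This is because an injection of lattices induces a surjection of dual tori.

Let $\mathcal I$ be the set of unconditioned indices. Fourier inversion, the bound $|\phi|\le1$, and Hölder's inequality give

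$$\Pr\Big(\sum_i\xi_ib_i=z\Big)\le\mathbb E\prod_{i\in\mathcal I}|\phi(\vartheta_i)|\le\mathbb E\prod_{g\in G}\ \prod_{i\in(\mathcal B+g)\cap\mathcal I}|\phi(\vartheta_i)|^{1/r}\le\prod_{g\in G}J(n/r)^{|(\mathcal B+g)\cap\mathcal I|/n}.$$

The exponents add up to at least $(nr-rs)/n$, which proves (1).

For the last assertion, take $w=0$ and $\hat v=n1_S$, where $S$ is the given union of classes. By (F1), $v\in\mathcal O^G$. ∎

## Appendix F: Proof of Lemma 5

For a large class $C$, let $\mathcal D_C$ be the set of degenerate values of $x_C$ with $x\in\mathcal A^G$. We first prove

$$\log|\mathcal D_C|\le Kf\sqrt{\frac{\log(n/|C|)}{\log n}}+o(f). \tag{5}$$

Fix $0<\nu\le\epsilon_0$, and define $t\in(0,2]$ by $n^t=(n/|C|)\,n^\nu$. Let $B$ be as in (F2). Since $f\ge n^{\beta-o(1)}$ and $3\epsilon_0<\beta/2$, we have $n^t\le Bn^{-2\epsilon_0}$.

Let $0\ne\alpha\in\mathcal D_C$. Let $\mathfrak u$ be the part of the ideal $(\alpha)$ composed of primes dividing $n$. For each embedding $\sigma$, put

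$$e_\sigma=\max\Big\{0,\Big\lfloor\frac{\log(B/|\sigma\alpha|)}{\epsilon_0\log n}\Big\rfloor\Big\}.$$

Then $|\sigma\alpha|>Bn^{-\epsilon_0(e_\sigma+1)}$. Degeneracy gives $N(\alpha)<n^{\epsilon_0f}N\mathfrak u$. Therefore

$$N\mathfrak u\cdot n^{\epsilon_0\sum e_\sigma}\ge(Bn^{-2\epsilon_0})^f\ge n^{tf}.$$

We record only part of this information, as an ideal $\mathfrak a$ and integers $0\le j_\sigma\le e_\sigma$.

- If $N\mathfrak u\ge n^{tf}$, let $\mathfrak a$ be a divisor of $\mathfrak u$ from the family in Lemma 3 for the element $n$. Put all $j_\sigma=0$.
- Otherwise, put $\mathfrak a=\mathfrak u$, and choose the $j_\sigma$ with sum $\min\{\sum e_\sigma,\lceil tf/\epsilon_0\rceil\}$.

By Lemma 3 and (4), there are at most $\exp(Kf\sqrt t+o(f))$ possible records. In both cases,

$$\alpha\in\mathfrak a,\qquad N\mathfrak a\cdot n^{\epsilon_0\sum j_\sigma}\ge n^{tf},\qquad Q(\alpha):=\sum_\sigma n^{2\epsilon_0j_\sigma}|\sigma\alpha|^2\le2fB^2 .$$

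For the last bound, each term with $j_\sigma>0$ is at most $B^2$, and (F2) bounds the sum of the other terms.

Fix a record, and regard $\mathfrak a$ as a lattice $L$ with squared norm $Q$. The group $G$ acts through $\chi_C$ by isometries, and the $\omega_j$ act with norm bounded by a constant $K_0$. The weights of two conjugate embeddings enter $Q$ through their arithmetic mean, which is at least their geometric mean. So (F4) gives

$$(\det L)^{2/f}\ge n^{2t}|\Delta_C|^{1/f}\ge fn^{2t-o(1)}.$$

Apply Lemma 2 with $\lambda=(\det L)^{1/f}/(2K_0)$. The rational span of $L_0$ is an ideal of the field $F_C$, so $L_0$ is $\{0\}$ or $L$. The determinant bound excludes $L$. The number of $\alpha$ with this record is therefore at most

$$2\exp\big(B^2n^{-2t+o(1)}\big)\le2\exp\big(fn^{-2\nu+o(1)}\big)=e^{o(f)}.$$

Since $\nu$ can be arbitrarily small, (5) follows. In particular, $|\mathcal D_C|\le e^{K|C|}$ always, and $|\mathcal D_C|\le e^{o(n)}$ when $|C|\ge\theta n$.

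We may assume that $\theta$ is small. Suppose that the degenerate large classes of $x$ contain more than $\theta n$ characters. Then either one of them has size at least $\theta n$, or some union $S$ of them has size between $\theta n$ and $2\theta n$.

By Lemma 4, the first event has probability at most $e^{o(n)}J(1)^{\theta n}$. For a fixed $S$, the second has probability at most

$$\big(e^K\cdot K\sqrt{2\theta}\big)^{|S|}\le e^{-\theta n}.$$

There are $e^{o(n)}$ choices of $S$. At most $\sqrt n$ characters lie outside the large classes, so replacing $\theta$ by $\theta/2$ completes the proof. ∎

## Appendix G: Proof of Lemma 6

Write $\xi^\circ=\xi-\mathbb E\xi$ and $y^\circ=y-(\mathbb E\xi)\mathbf 1$. For any $h,u\in\mathbb C^G$,

$$\mathbb E\|h*y^\circ+u\|^2=\operatorname{Var}(\xi)\sum_\chi|\hat h(\chi)|^2+\|u\|^2. \tag{6}$$

We need two preliminary facts.

**Concentration.** Suppose that $\mathcal E\subseteq\mathcal A^G$ has probability at least $e^{-\tau n}$. Let $X$ be the Hamming distance from $y$ to $\mathcal E$. The bounded differences inequality [21] gives $\Pr(X=0)\le e^{-2(\mathbb EX)^2/n}$, so $\mathbb EX\le n\sqrt\tau$. Hence every nonnegative function $\Psi$ that is $M$-Lipschitz in the Euclidean norm satisfies

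$$\min_{\mathcal E}\Psi-KM\tau^{1/4}\sqrt n\ \le\ (\mathbb E\Psi^2)^{1/2}\ \le\ \max_{\mathcal E}\Psi+KM\tau^{1/4}\sqrt n. \tag{7}$$

**Scalar rigidity.** Consider a sequence of finite sums $Z=b+\sum_ih_i\xi_i^\circ$, with independent $\xi_i^\circ$, such that $\mathbb E\operatorname{dist}(Z,\mathcal A)^2\to0$. We claim that the $\ell^2$ distance from $(h_i)$ to the set consisting of $0$ and the $\Gamma$-multiples of coordinate vectors tends to zero.

Both $b$ and $\sum|h_i|^2$ are bounded. Reorder the terms so that $|h_1|$ is largest. Along a subsequence of any given subsequence, $b$ converges, $h_1\to\gamma$, and $\sum_{i\ge2}h_i\xi_i^\circ$ converges in law to some $R$. The fourth moments are bounded, so the variances converge too. In the limit, $b+\gamma\xi^\circ+R\in\mathcal A$ almost surely, with $R$ independent of $\xi^\circ$.

- If $\gamma=0$, then $R$ is Gaussian by Lindeberg's theorem. It has finite support, so it is constant.
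- If $\gamma\ne0$, then $b+\gamma(\mathcal A-\mathbb E\xi)+\rho=\mathcal A$ for each $\rho$ in the support of $R$, by cardinality. Comparing centroids determines $\rho$. So $R$ is constant and $\gamma\in\Gamma$.

In both cases $\sum_{i\ge2}|h_i|^2\to0$, which proves the claim.

**Parameters.** Choose $\eta>0$ small in terms of $\delta$. Put

$$M_0=1,\qquad M_{j+1}=M_j^2/\eta^3,\qquad \ell=\lceil\eta^{-2}\rceil,\qquad\theta=\tfrac12(\eta/M_\ell)^4 .$$

The constants $K$ below do not depend on $\eta$. Suppose that the event $\mathcal E$ in the lemma has probability greater than $e^{-\theta n}$, and choose one $y'$ for each $y\in\mathcal E$.

We may assume that $\hat h=0$ on $S_0$. Then there is a fixed $u_0$ such that, on $\mathcal E$, the projection of $y'$ onto the frequencies outside $S_0$ equals $h*y^\circ+u_0$.

**Step 1: Removing large gains.** Apply the contraction with Fourier multiplier $\min\{1,M_\ell/|\hat h|\}$ to $h*y^\circ+u_0$. The norm of the result is $M_\ell$-Lipschitz in $y$, and it is at most $K\sqrt n$ on $\mathcal E$. By (6) and (7),

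$$\sum_\chi\min\{|\hat h(\chi)|,M_\ell\}^2\le Kn .$$

So for some $j<\ell$, the values $M=M_j$ and $M'=M_{j+1}$ satisfy

$$\sum_{M<|\hat h|\le M'}|\hat h|^2\le K\eta^2n,\qquad\#\{\chi:|\hat h(\chi)|>M'\}\le Kn/M'^2 .$$

Let $h_1$ be the part of $h$ on the frequencies where $|\hat h|\le M$. Let $h_2$ be the part where $M<|\hat h|\le M'$. Let $\Pi$ be the projection onto the frequencies in $S_0\cup\{|\hat h|>M'\}$. Its rank is at most $Kn/M'^2$. On $\mathcal E$,

$$y'=h_1*y^\circ+h_2*y^\circ+(1-\Pi)u_0+\Pi y'.$$

By (6) and (7), $\|h_2*y^\circ\|\le K\eta\sqrt n$ outside an event of probability at most $e^{-2\theta n}$. Remove that event from $\mathcal E$.

The vectors $\Pi y'$ can be covered by $\exp(K\log(K/\eta)\,n/M'^2)$ balls of radius $\eta\sqrt n$. Recall that $M'^{-2}=\eta^6/M^4$. For small $\eta$, the pigeonhole principle gives a fixed vector $u_1$ and an event $\mathcal E'\subseteq\mathcal E$ with

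$$\Pr(\mathcal E')\ge e^{-(\eta/M)^4n/2},\qquad\|y'-h_1*y^\circ-u_1\|\le K\eta\sqrt n\quad\text{on }\mathcal E'. \tag{8}$$

**Step 2: The filter is close to $\mathcal M$.** Apply (7) to $\Psi(y)=\operatorname{dist}(h_1*y^\circ+u_1,\mathcal A^G)$. By (8), $\mathbb E\Psi^2\le K\eta^2n$. So some coordinate of $h_1*y^\circ+u_1$ has mean square distance at most $K\eta^2$ from $\mathcal A$.

Scalar rigidity gives $m\in\mathcal M$ with $\|h_1-m\|\le\eta'$. Here $\eta'\ge\eta$ depends only on $\eta$ and $\mu$, and $\eta'\to0$ as $\eta\to0$.

**Step 3: Using the exact equation.** By (6) and (7), $\|(h_1-m)*y^\circ\|\le K\eta'\sqrt n$ outside an event of probability at most $e^{-(\eta/M)^4n}$. Removing this event from $\mathcal E'$ leaves an event $\mathcal E''$ of probability at least $e^{-\eta n}$.

On $\mathcal E''$, the signal $w=y'-m*y$ lies within $K\eta'\sqrt n$ of a fixed vector. Its entries lie in a fixed finite set. Any two such signals therefore differ in at most $K\eta'^2n$ positions, so $w$ takes at most $e^{K\eta'n}$ values.

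For each value, the equation $(\hat h-\hat m)\hat y=\hat w-\hat u$ holds outside $S_0$. It prescribes $\hat y$ on a union of classes of size at least $\delta n$. Lemma 4 gives

$$e^{-\eta n}\le e^{K\eta'n}J(1)^{\delta n}.$$

This is false when $\eta$ is small enough. ∎

## Appendix H: Proof of Theorem 2

We may assume that $\delta\le1/2$. Take $\theta\le\delta/2$ for which Lemma 6 holds with parameter $\delta/2$. By Lemma 5, we may assume that $U(x)$ and $U(y)$ each omit at most $\theta n/3$ characters. Condition on $x$, and close $\mathcal L(x)$ under exchange of the indices $1$ and $2$.

To each quadruple in the list we attach a triple $(S_0,h,u)$. Let $S_1'$ be the part of $S_1$ where $\hat u_1\ne0$, and let $S_0$ be the complement of $S_1'\cup S_2$. Define $h,u\in F^G$ by

$$\hat h=\frac{\hat x}{\hat u_1}\,1_{S_1'},\qquad\hat u=\hat u_2\,1_{S_2}.$$

These $e^{o(n)}$ triples do not depend on $y$. Outside an event of probability $e^{-\theta n+o(n)}$, the event in Lemma 6 therefore occurs for none of the triples that satisfy its hypotheses. Assume that $y$ lies outside this exceptional event.

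Let $x'*y'=x*y$, and take the quadruple given by Theorem 1. After exchanging $x'$ and $y'$ if necessary, $|S_1|\ge|S_2|$.

On $S_1\setminus S_1'$ we have $\hat x'=0$ and $\hat x\ne0$. So $\hat y=0$ there, and this set lies outside $U(y)$. Consequently $|S_0|\le\theta n$ and $|S_1'|\ge n/3$. Moreover,

$$\hat y'=\hat h\hat y+\hat u\qquad\text{outside }S_0 .$$

The remaining hypothesis of Lemma 6 must therefore fail. That is, some $m\in\mathcal M$ has $\hat m=\hat h$ on all but fewer than $\delta n/2$ characters outside $S_0$.

Since $\hat h$ does not vanish on $S_1'$, we have $m\ne0$. Thus $m=\gamma\delta_g$, and $\hat m$ vanishes nowhere. The set of agreement outside $S_0$ then lies in $S_1'$, and it has at least $(1-\delta)n$ elements. On this set,

$$\hat y'=\hat m\hat y,\qquad\hat x'=\hat x/\hat m .$$

The set does not contain the trivial character. Hence $(T_{\gamma,g}x',T_{\gamma,g}^{-1}y')$ is the required pair. ∎

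## Appendix I: Proof of Proposition 1

Fix $0<\eta<\kappa/3$. We take $\delta$ small in terms of $\eta$. For $(w,v)\ne(0,0)$ with entries in $\mathcal A-\mathcal A$, put

$$s=|\operatorname{supp}w|+|\operatorname{supp}v|,\qquad r=|\operatorname{supp}\hat w\cup\operatorname{supp}\hat v| .$$

**Step 1: The uncertainty inequality.** Meshulam's theorem [14] concerns a nonzero function on an abelian group of order $n$. Suppose that its support size $s_0$ satisfies $d_1\le s_0\le d_2$, where $d_1<d_2$ are consecutive divisors of $n$. Then its Fourier support has size at least

$$\frac{n}{d_1d_2}(d_1+d_2-s_0).$$

Apply this to a nonzero member of $\{w,v\}$. It shows that $(s,r)$ dominates, in both coordinates, a convex combination of $(d_1,n/d_1)$ and $(d_2,n/d_2)$. The function $\Phi$ is concave, and it is nondecreasing in both variables for $r\le n$. Therefore

$$\Phi(s,r)\ge\Lambda(n). \tag{9}$$

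**Step 2: Counting differences.** Let $S$ be a set of characters with $1\le|S|\le\delta n$. We claim that

$$Z_S:=\sum_{w\in(\mathcal A-\mathcal A)^G,\ \operatorname{supp}\hat w\subseteq S}e^{-\eta|\operatorname{supp}w|}\le e^{|S|}. \tag{10}$$

The argument is an entropy form of the dual Sudakov inequality. Draw $w$ with probability proportional to its term in the sum. Writing $\mathsf H$ for Shannon entropy, we have

$$\log Z_S=\mathsf H(w)-\eta\,\mathbb E|\operatorname{supp}w| .$$

Let $\zeta$ be an independent standard complex Gaussian vector in the space of signals with Fourier support in $S$. Each of its coordinates has variance $|S|/n$. Put $Y=w+\tau\zeta$, where $\tau^2=\operatorname{diam}(\mathcal A)^2/\eta$.

Mutual information is at most the mean relative entropy to the law of the noise. Thus

$$I(w;Y)\le\mathbb E\|w\|^2/\tau^2\le\eta\,\mathbb E|\operatorname{supp}w| .$$

Rounding a coordinate of $Y$ to the nearest point of $\mathcal A-\mathcal A$ recovers that coordinate of $w$ with error probability at most $e^{-c\eta n/|S|}$. Fano's inequality, applied to each coordinate, gives

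$$\mathsf H(w\mid Y)\le Kn\,e^{-c\eta n/|S|}\le|S|$$

for small $\delta$. Since $\mathsf H(w)=I(w;Y)+\mathsf H(w\mid Y)$, this proves (10).

The set $\operatorname{supp}\hat w\cup\operatorname{supp}\hat v$ is a union of classes. Summing over such unions, and using (10) and (F3), we obtain

$$\sum_{(w,v):\,1\le r\le\delta n}e^{-\eta s-3r}\le\sum_Se^{-|S|}=\prod_C\big(1+e^{-|C|}\big)\le\exp\Big(\sum_{d\ge1}d^De^{-\varphi(d)/k}\Big)\le K. \tag{11}$$

**Step 3: The probability of one difference.** The conditions $x+w\in\mathcal A^G$ and $y+v\in\mathcal A^G$ involve $s$ entries. They hold with probability at most $q^s$. Condition on these entries.

The signal $v*x+w*y+w*v$ must be constant. The constant is a sum of $2n$ terms from a fixed finite set, so it has at most $n^K$ possible values.

Put $\rho=r/n\le\delta$. By Lemma 4, the probability for this pair $(w,v)$ is at most

$$n^Kq^s(K\sqrt\rho)^{\,r-\rho s}\le n^K\exp\big(-\kappa\Phi(s,r)+\eta s+Kr\big).$$

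Here $\delta$ is small enough that $K\sqrt\rho\le1$ and $\rho^{-\rho/2}\le e^\eta$. If $r-\rho s<0$, the left side is still a valid bound, since it exceeds $q^s$.

For small $\delta$, we also have $2\eta s+(K+3)r\le3\eta\,\Phi(s,r)$. By (9), the probability is then at most

$$n^Ke^{-(\kappa-3\eta)\Lambda(n)}\,e^{-\eta s-3r}.$$

Sum over $(w,v)$ using (11). Since $\Lambda(n)\ge\sqrt n$, the polynomial factor is negligible. Taking $\eta\le\epsilon/4$ completes the proof. ∎

## Appendix J: Proofs of Theorems 3 and 4 and Corollary 1

**Upper bounds.** Apply Lemma 1, and take $\delta$ from Proposition 1. Suppose that $(x,y)$ is not identifiable and that the conclusion of Theorem 2 holds. We obtain a pair $(x+w,y+v)\neq(x,y)$ satisfying (2). By Remark 1, its convolution differs from $x*y$ by a constant signal. Hence, for every $\epsilon>0$,

$$P(G)\le e^{-c(\epsilon)n}+e^{-(\kappa-\epsilon)\Lambda(n)}.$$

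Since $\Lambda(n)\le n$, this gives the upper bound in Theorem 3. In Theorem 4 we have $\kappa=1$ and $\Lambda(n)=o(n)$, which gives the upper bound there.

**Accidental symmetries.** The rest of the proof works with the original alphabet. For fixed signals $w,v$, we claim that

$$\Pr\big(T(x,y)=(x+w,y+v)\text{ for some }T\in\mathcal T\setminus\{\mathrm{id}\}\big)\le e^{-cn}. \tag{12}$$

If $T$ involves the exchange, the equation determines $x$ from $y$. Otherwise it prescribes $(\gamma\delta_g-\delta_0)*x$ for some $(\gamma,g)\ne(1,0)$. This linear system has rank at least $n/2$, because $\gamma\chi(g)=1$ for at most half of the characters.

A linear system of rank $r$ determines $r$ entries from the others. It therefore holds with probability at most $(\max_a\mu(a))^r$. A union bound over $\mathcal T$ proves (12).

**Lower bound in Theorem 3.** Let $ab=n$ attain $\Lambda(n)$, and choose a subgroup $H$ of order $a$. Fix distinct letters $\xi_0,\xi_1$. Consider the event that:

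- $x=\xi_0$ and $y=\xi_1$ on $H$;
- $x$ and $y$ have equal sums on every other coset of $H$.

A coset sum takes at most $(a+1)^{|\mathcal A|}$ values. By the Cauchy–Schwarz inequality, two independent coset sums agree with probability at least $(a+1)^{-|\mathcal A|}$. The event therefore has probability at least

$$(\mu(\xi_0)\mu(\xi_1))^a(a+1)^{-|\mathcal A|b}\ge e^{-K\Lambda(n)}.$$

Put $w=(\xi_1-\xi_0)1_H$. On this event, $x+w$ and $y-w$ lie in $\mathcal A^G$. The signal $y-x-w$ sums to zero on every coset of $H$, so

$$(x+w)*(y-w)-x*y=w*(y-x-w)=0 .$$

By (12), $P(G)\ge e^{-K\Lambda(n)}-e^{-cn}$. This proves the lower bound when $\Lambda(n)\le c_1n$, for a small constant $c_1$.

When $\Lambda(n)>c_1n$, a single unidentifiable pair suffices, since every pair has probability at least $e^{-Kn}$. Take $x=\xi_0\mathbf 1$. All signals $y\in\{\xi_0,\xi_1\}^G$ with exactly $\lfloor n/2\rfloor$ entries equal to $\xi_0$ give the same convolution. There are more than $|\mathcal T|$ of them, so these pairs are unidentifiable.

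**Lower bound in Theorem 4.** Since $\Lambda(n)=o(n)$, the minimizing $a$ exceeds $1$, and so it is even. Let $H$ have order $a$. Require that $x$ sum to zero on every coset of $H$ and that $y=1$ on $H$. This event has probability

$$2^{-a}\Big[2^{-a}\binom a{a/2}\Big]^b\ge2^{-a}(2a)^{-b/2}\ge e^{-\Lambda(n)}.$$

On it, $x*(y-2\cdot1_H)=x*y$. By (12), $P(G)\ge e^{-\Lambda(n)}-e^{-cn}\ge\frac12e^{-\Lambda(n)}$.

**Corollary 1.** Take $\mu$ uniform on $\mathcal A$. Apply Theorem 3, and apply (12) with $w=v=0$. All but an $e^{-c\sqrt n}$ fraction of the pairs are identifiable and have trivial stabilizer in $\mathcal T$. These pairs form orbits of size $2n|\Gamma|$. Since $\bar a=0$, each such orbit has a single convolution, and different orbits have different convolutions. The remaining pairs contribute $o(|\mathcal A|^{2n}/n)$ further values. ∎
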